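\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\mk}{\mathcal{K}}
\newcommand{\hh}{\widehat h}
\newcommand{\bn}{\bar n}
\DeclareMathOperator{\dist}{dist}

\title{\bf Exact rates of sparse-penalized deep regression under covariate shift:
reweighting helps, but is not minimax optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
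\maketitle

\noindent\textbf{Abstract:}
When the density ratio between the target and the source covariates has only a finite
moment, the known error bounds for deep network estimators deteriorate, and importance
weighting is recommended as a remedy. This recommendation rests on upper bounds alone.
We determine, up to logarithmic factors, the worst-case risk of the sparse-penalized deep
ReLU estimators themselves, for Huber and quantile regression. Let the regression function
be $s$-H\"older on $[0,1]^d$, let the ratio have a bounded moment of order $\mu>1$, and put
$\alpha=2s/(2s+d)$ and $\beta=1-1/\mu$. We take the penalty level $\eta(\log n)^\nu/n$,
where $\eta$ bounds the weights and $2<\nu<3$. The unweighted estimator then has exact rate
$n^{-\alpha\beta}$. For the reweighted estimator we find the exact rate at each truncation
level, and the best one is $n^{-\alpha\beta/(\alpha+\beta-\alpha\beta)}$. This is
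polynomially faster than the unweighted rate and polynomially slower than the attainable
rate $n^{-\min(\alpha,\beta)}$. The upper bounds allow dependent observations. The lower
bounds hold for every global minimizer, with independent observations and homoscedastic
noise. They come from a regression problem whose smallest network size can be determined
to a factor $1+o(1)$. The weights that this problem forces have unused digits, with which a
network can memorize the noise on a rare region at almost no cost in penalty.

\section{Introduction}

The sparse-penalized deep neural network (SPDNN) estimator of Ohn and Kim \cite{OK} attains
the minimax rate over H\"older classes, up to logarithms, without knowing the smoothness.
The same is true for dependent observations \cite{KFK}. These results measure the error
under the distribution of the training covariates. They give the size of the error but say
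nothing about its location. Under covariate shift the location is decisive, because a region
that is rare in training may be common at test time.

\medskip
We consider a stationary process $Z_t=(X_t,Y_t)$ in $[0,1]^d\times\R$ with
\begin{equation}\label{model}
Y_t=h_0(X_t)+\xi_t ,
\end{equation}
where $h_0$ is $s$-H\"older. The covariate $X_0$ has the source law $P$, and the error is
measured in $L_2(Q)$ for a target law $Q$. The density ratio $r=dQ/dP$ is only assumed to
have a bounded moment of order $\mu\in(1,\infty)$. All rates are expressed through
\[
\alpha=\frac{2s}{2s+d}\qquad\text{and}\qquad\beta=1-\frac1\mu .
\]

\medskip
This setting was studied by Feng et al.\ \cite{Feng} for sparsity-constrained networks, and
by Kengne and Mossa Ockegna \cite{KMO} for SPDNN estimators and dependent data. For
$\mu=2$, both papers bound the risk of the unweighted estimator by $n^{-s/(2s+d)}$, the
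square root of the rate without shift, and both turn to weighting the loss by a truncated
density ratio. Theorem~3.4 of \cite{KMO} gives the exponent $\alpha\beta$ for the reweighted
estimator. Theorem~8 of \cite{WXX} gives $\alpha\beta/(\alpha+\beta-\alpha\beta)$ for
reweighted least squares with a sparsity constraint tuned to $s$. Ratios with light tails
are treated in \cite{XYH,XXKW}.

Under a moment condition, all these results are upper bounds. They leave open whether the
unweighted estimator is really slow, whether reweighting improves it, and whether
reweighting is optimal. Other estimators give conflicting hints. Lipschitz least squares in
dimension one adapts to the local design density with no weights \cite{SZ}. For kernel
methods with a bounded ratio, norm-constrained least squares can be suboptimal while the
penalized version is optimal \cite{MPW}. One might therefore expect the sparsity penalty to
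protect deep networks as well.

\medskip
We answer the three questions for the SPDNN estimators of \cite{KMO} with ReLU activation,
for all $d\ge1$, $s>0$ and $\mu>1$. Rates are given up to logarithmic factors.
\begin{enumerate}
\item \textbf{The unweighted estimator is slow.} Its worst-case risk is exactly
$n^{-\alpha\beta}$ (Theorem~\ref{thm:unw}). In particular, the bound $n^{-s/(2s+d)}$ in
\cite[Theorem~3.1]{KMO} is sharp. The reason is that the estimator can be forced to make an
error of constant size on a set of source probability about $n^{-\alpha}$
(Theorem~\ref{thm:overfit}). This is the largest such set that its $L_2(P)$ guarantee allows.
\item \textbf{Reweighting gives a polynomial gain.} We find the exact risk for each
truncation level (Theorem~\ref{thm:rew}). The best exponent is
$\alpha\beta/(\alpha+\beta-\alpha\beta)$, which exceeds $\alpha\beta$.
\item \textbf{Reweighting is not minimax optimal.} Neither a smaller penalty, nor
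untruncated weights with any penalty, can improve that exponent (Corollary~\ref{cor:best}).
The larger exponent $\min(\alpha,\beta)$ is attainable with the same information
(Proposition~\ref{prop:strat}).
\end{enumerate}

The lower bounds are the main contribution. The closest results we know of concern
estimators without a penalty. They exhibit one bad approximate minimizer
\cite[Proposition~4.4]{FGZ}, one bad minimizer among many ties \cite[Example~1]{Sup}, or a
misspecified class with two elements \cite{ACK}. Such arguments do not apply to a penalized
network. It has no spare parameters, since each additional parameter costs more than it can
gain by fitting noise. To show that it overfits, one must know the number of parameters
required by the signal up to a factor $1+o(1)$, and the usual entropy bounds lose at least a
constant factor.

We obtain this precision by limiting the amplification of the network instead of its
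information content. The values of $h_0$ are written into tiny displacements of the design
points. A small network can fit them only by magnifying these displacements. With bounded
weights, this requires many input-output paths, and the least number of edges carrying a
given number of paths can be computed almost exactly. Only the magnitudes of these weights
matter for the signal. Their remaining digits form a memory that is already paid for, and
we show that it can be read with a negligible number of extra parameters.

The proof uses known tools: bit extraction \cite{BHLM}, compositions of sawtooth functions
\cite{Tel}, path norms \cite{NTS}, the total variation of the derivative as a norm for ReLU
networks \cite{SESS}, and its stability under taking positive parts \cite{Sav}. The upper
bounds follow the oracle inequality method of \cite{OK,KMO}.

\medskip
Section~\ref{sec:frame} sets out the framework and Section~\ref{sec:main} states the main
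results. Section~\ref{sec:strat} gives the benchmark estimator and Section~\ref{sec:ex} some
examples. Section~\ref{sec:concl} describes what remains open, and the proofs are in
Section~\ref{sec:proofs}.

\section{Regression framework and deep neural networks}\label{sec:frame}

\subsection{Some notations}
Let $\mx=[0,1]^d$, let $\|\cdot\|_\infty$ be the supremum norm on $\mx$, and let $e_d$ be the
last coordinate vector. We write $\mathcal C^s(\mx,\mk)$ for the H\"older ball of smoothness
$s$ and radius $\mk$, as defined in \cite{SH}. Throughout, $h_0\in\mathcal C^s(\mx,\mk)$, and
$F\ge\mk+1$ is fixed.

The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may depend
on $d,s,\mk,F$, on the exponent $\nu$ below, on the loss, on the noise law and on the
constants in the assumptions. They never depend on $n,h_0,P,Q$, on the weights or on the
penalty level. All statements are for $n$ large enough, with the same uniformity. We write
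$u_n\approx v_n$ if $(\log n)^{-C}\le u_n/v_n\le(\log n)^C$.

\subsection{Huber and quantile regression and some assumptions}
The loss $\ell$ is either the Huber loss, equal to $u^2/2$ for $|u|\le\tau$ and to
$\tau|u|-\tau^2/2$ otherwise, or the quantile loss $u(\tau-\ind_{\{u<0\}})$. Both are convex,
Lipschitz with a constant $C_\ell$, and strictly increasing on $[0,\infty)$.

\begin{itemize}
\item[\textbf{(A1)}] There is a sequence $\bn=\varphi(n)\le n$ tending to infinity such that,
for all $\varepsilon>0$ and all measurable $g$ with $\E g(Z_0)=0$, $\E g(Z_0)^2\le v$ and
$|g|\le b$,
\[
\mathbb P\Big(\frac1n\sum_{i=1}^n g(Z_i)\ge\varepsilon\Big)
\le C\exp\Big(-\frac{c\,\bn\,\varepsilon^2}{v+b\varepsilon}\Big).
\]
\item[\textbf{(A2)}] $P$ and $Q$ have Lebesgue densities on $\mx$, $Q\ll P$, and
$\int r^\mu dP\le U$. Here $\mu>1$ and $U\ge2$ are fixed.
\item[\textbf{(A3)}] There are $c_1,c_2>0$ such that almost surely, for all $|u|\le2F$,
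\[
c_1u^2\le\E[\ell(\xi_0-u)-\ell(\xi_0)\mid X_0]\le c_2u^2 .
\]
\end{itemize}
Assumption \textbf{(A1)} is the generalized Bernstein inequality of \cite{HFSS,KMO}.
Independent observations satisfy it with $\bn=n$. Assumption \textbf{(A3)} follows from the
conditions of \cite{KMO}. For the Huber loss, suppose that the noise is conditionally
symmetric and $\tau>6(F\vee\E[|\xi_0|\mid X_0])$. The function in \textbf{(A3)} is then even,
with second derivative $\mathbb P(|\xi_0-u|\le\tau\mid X_0)\in[3/4,1]$. For the quantile loss,
its derivative is $\mathbb P(\xi_0\le u\mid X_0)-\tau$. It is then enough that the conditional
$\tau$-quantile is $0$ and that the conditional density is bounded, and bounded below near $0$.

\subsection{Deep neural networks}
Let $\sigma(u)=\max(u,0)$. A network with $D$ hidden layers is a function
$h=A_{D+1}\circ\sigma\circ A_D\circ\cdots\circ\sigma\circ A_1$ with affine maps $A_l$. As in
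\cite{OK}, the vector $\theta(h)$ lists the weights and biases of all these maps, and a
network is identified with its parameters. Let $\mh$ be the class of networks
$\R^d\to\R$ with at most $L$ hidden layers, at most $N$ neurons per hidden layer,
$\|\theta(h)\|_\infty\le B$ and $\|h\|_\infty\le F$.

The penalty is $J_\lambda(h)=\sum_j\pi(|\theta_j(h)|)$, where $\pi$ is non-decreasing,
$\pi(0)=0$ and $\pi(u)=\lambda$ for $u>\tau_n$. This includes the clipped $L_1$ and the $L_0$
penalties. We assume the following.
\begin{itemize}
\item[\textbf{(A4)}] $L_0\log\bn\le L\lesssim\log\bn$, \ $\bn^{1-\alpha}\lesssim N\le\bn^{C}$,
\ $\bn\le B\le\bn^{C}$, \ and \
$\tau_n\le\big\{(L+1)((N+1)B)^{L+1}\bn\big\}^{-1}$.
\end{itemize}
This covers the polynomially bounded architectures of \cite{KMO}.

We use one approximation result, a consequence of \cite[Theorem~5]{SH}. For
$0<\varepsilon\le1/2$ there is a ReLU network $h$ with $\|h-h_0\|_\infty\le\varepsilon$,
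$\|\theta(h)\|_\infty\le1$ and
\begin{equation}\label{approx}
\text{depth}\le C\log(1/\varepsilon),\qquad
\text{width}\le C\varepsilon^{-d/s},\qquad
\|\theta(h)\|_0\le C\varepsilon^{-d/s}\log(1/\varepsilon).
\end{equation}
The constant $L_0$ is chosen so that this depth is at most $L$ whenever $\varepsilon\ge1/\bn$.

Let $h^\flat$ be the network obtained from $h$ by setting to zero all parameters of modulus
at most $\tau_n$, and put $S(h)=\|\theta(h^\flat)\|_0$. Then
\begin{equation}\label{pen}
\lambda S(h)\le J_\lambda(h)\le\lambda\|\theta(h)\|_0 .
\end{equation}

\begin{lemma}\label{lem:net}
Under \textbf{(A4)}, $\|h-h^\flat\|_\infty\le\bn^{-2}$ for all $h\in\mh$. For each $S\ge0$,
the set $\{h\in\mh:S(h)\le S\}$ contains a $2\bn^{-2}$-net $\mathcal G_S$ for
$\|\cdot\|_\infty$ with $\log|\mathcal G_S|\le C_0(S+1)(\log\bn)^2$.
\end{lemma}

\section{Unweighted and reweighted SPDNN estimators and their exact rates}\label{sec:main}

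For a weight function $w\ge0$, the SPDNN estimator $\hh_{w,\lambda}$ minimizes over $\mh$ the
criterion
\begin{equation}\label{crit}
\frac1n\sum_{i=1}^n w(X_i)\,\ell\big(Y_i-h(X_i)\big)+J_\lambda(h).
\end{equation}
Every result below holds for any measurable choice of minimizer, and more generally for any
estimator whose criterion is within $1/n$ of the infimum. The unweighted estimator has
$w\equiv1$. The reweighted estimator with truncation level $\eta\in[1,\infty]$ has
$w=r\wedge\eta$. For $\nu>2$ and $\eta\ge1$, set
\[
\lambda_n(\eta)=\frac{\eta(\log n)^\nu}{n},\qquad
\Psi_n(\eta)=\Big(\frac\eta n\Big)^{\alpha}+\Big(\frac1{\eta^{1-\alpha}n^{\alpha}}\Big)^{\beta},
\qquad \eta_n^*=n^{\frac{\alpha}{\alpha+\mu-1}} .
\]
The level $\lambda_n(\eta)$ is the smallest one allowed by the oracle inequality of
\cite[Theorem~3.2]{KMO} for weights bounded by $\eta$. There $\nu>2$ is arbitrary, and the
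best bounds correspond to $\nu$ close to $2$. The first term of $\Psi_n$ increases with
$\eta$, the second decreases, and they are equal at $\eta_n^*$.

Lower bounds are proved in the following submodel.
\begin{itemize}
\item[\textbf{(I)}] The observations are i.i.d.\ and $\bn=n$. The noise is independent of the
covariate and has a fixed law, which satisfies \textbf{(A3)} and $\mathbb P(\xi_0>0)>0$.
\end{itemize}
In this submodel, the worst-case risk of a weighting rule $w$ is
\[
\mathcal R_n(w,\lambda)=\sup\ \E\|\hh_{w,\lambda}-h_0\|_{L_2(Q)}^2 ,
\]
where the supremum is over $h_0\in\mathcal C^s(\mx,\mk)$ and all pairs $(P,Q)$ satisfying
\textbf{(A2)}.

\subsection{Some preliminary results}
The first lemma is an oracle inequality of the usual kind. We keep the penalty on the
left-hand side for later use.

\begin{lemma}\label{lem:oracle}
Assume \textbf{(A1)}, \textbf{(A3)} and \textbf{(A4)}. Let $\nu>2$, $1\le\eta\le\bn$,
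$0\le w\le\eta$ and $\lambda\ge\lambda_{\bn}(\eta)$. Then $\hh=\hh_{w,\lambda}$ satisfies
\begin{equation}\label{oracle}
\E\Big[\int w(\hh-h_0)^2dP+J_\lambda(\hh)\Big]\lesssim
\inf_{h\in\mh}\Big[\int w(h-h_0)^2dP+J_\lambda(h)\Big]+\lambda .
\end{equation}
If moreover $\bar w:=\int w\,dP\le1$, then
\begin{equation}\label{oracle2}
\E\int w(\hh-h_0)^2dP\lesssim\bar w^{1-\alpha}(\lambda\log\bn)^\alpha .
\end{equation}
\end{lemma}

The second lemma relates the slopes of a network to its size. Let $f:\R\to\R$ be continuous
and piecewise affine, with successive slopes $s_0,\dots,s_k$. Let $V(f)$ be the total
variation of the sequence $(0,s_0,\dots,s_k,0)$. For a network $h$, let $\Pi(h)$ be the number
of paths from the last input coordinate to the output along non-zero weights. Finally, put
\begin{equation}\label{psi}
p=\Big\lceil\frac{L+1}2\Big\rceil,\qquad q=\Big\lfloor\frac{L+1}2\Big\rfloor,\qquad
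\psi(u)=p\,u^{1/p}+q\,u^{1/q}.
\end{equation}

\begin{lemma}\label{lem:path}
Let $h$ be a network with at most $L$ hidden layers and $\|\theta(h)\|_\infty\le B$.
\begin{enumerate}
\item[(i)] For every $x\in\R^{d-1}$, $V(h(x,\cdot))\le2B^{L+1}\Pi(h)$.
\item[(ii)] If $\Pi(h)\ge u\ge e^L$, then $\|\theta(h)\|_0\ge\psi(u)$.
\end{enumerate}
\end{lemma}

The next proposition gives the bias caused by the penalty. It involves no shift.

\begin{proposition}\label{prop:bias}
Assume \textbf{(I)} and \textbf{(A4)}, and let $\nu>2$ and $\lambda\ge\lambda_n(1)$. For
$w\equiv1$, and for $w=r\wedge\eta$ with any $\eta\in[1,\infty]$,
\[
\mathcal R_n(w,\lambda)\gtrsim(\lambda\wedge1)^\alpha(\log n)^{-6s/d}.
\]
\end{proposition}

\subsection{Forced overfitting on a rare region}
The following theorem is the core of the paper.

\begin{theorem}\label{thm:overfit}
Assume \textbf{(I)} and \textbf{(A4)}, and let $2<\nu<3$ and $1\le\eta\le\eta_n^*$. There are
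a function $h_0\in\mathcal C^s(\mx,\mk)$, a law $P$ with a Lebesgue density, and a set
$A\subset\mx$ on which $h_0$ vanishes, with
\[
P(A)\asymp\frac1{\eta^{1-\alpha}n^{\alpha}(\log n)^{4}},
\]
such that the following holds. For all $0\le\lambda\le\lambda_n(\eta)$ and all weights
$w=w_1\ind_A+w_0\ind_{A^c}$ with $w_1\ge\eta$ and $1/2\le w_0\le1$,
\[
\E\int_A(\hh_{w,\lambda}-h_0)^2dP\ \ge\ c\,P(A).
\]
\end{theorem}

For $\eta=1$, $w\equiv1$ and $\lambda=\lambda_n(1)$, the total $L_2(P)$ risk is at most
$n^{-\alpha}$ up to logarithms, by \eqref{oracle2}. The theorem says that an error of this
order can be concentrated on a single rare set, where the regression function is zero.

\subsection{Exact $L_2(Q)$ rates}

\begin{theorem}[Unweighted estimator]\label{thm:unw}
Let $\nu>2$. Under \textbf{(A1)}--\textbf{(A4)}, with $\lambda=\lambda_{\bn}(1)$,
\[
\E\|\hh_{1,\lambda}-h_0\|_{L_2(Q)}^2\lesssim\bn^{-\alpha\beta}(\log\bn)^{\nu+1}.
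\]
Conversely, under \textbf{(I)} and \textbf{(A4)}, if $\nu<3$ and $0\le\lambda\le\lambda_n(1)$,
then
\[
\mathcal R_n(1,\lambda)\gtrsim n^{-\alpha\beta}(\log n)^{-4}.
\]
\end{theorem}

\begin{theorem}[Reweighted estimator]\label{thm:rew}
Let $\nu>2$ and $1\le\eta\le\bn$. Under \textbf{(A1)}--\textbf{(A4)}, with
$\lambda=\lambda_{\bn}(\eta)$,
\[
\E\|\hh_{r\wedge\eta,\lambda}-h_0\|_{L_2(Q)}^2\lesssim\Psi_{\bn}(\eta)(\log\bn)^{\nu+1}.
\]
Under \textbf{(I)} and \textbf{(A4)}, if $\nu<3$, this bound is sharp: uniformly in
$\eta\in[1,n]$,
\[
\mathcal R_n\big(r\wedge\eta,\lambda_n(\eta)\big)\approx\Psi_n(\eta).
\]
\end{theorem}

\begin{corollary}\label{cor:best}
Assume \textbf{(I)} and \textbf{(A4)}, and let $2<\nu<3$. Then
\[
\inf_{1\le\eta\le\infty}\ \inf_{0\le\lambda\le\lambda_n(\eta)}\mathcal R_n(r\wedge\eta,\lambda)
\ \approx\ n^{-\frac{\alpha\beta}{\alpha+\beta-\alpha\beta}},
\]
where every finite $\lambda$ is allowed when $\eta=\infty$. This rate is attained by
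$\eta=\eta_n^*$ and $\lambda=\lambda_n(\eta_n^*)$.
\end{corollary}

\begin{remark}
Theorem~3.4 of \cite{KMO} is stated with the larger level
$\lambda\asymp n^{\alpha-1}(\log n)^\nu$. By Proposition~\ref{prop:bias}, this level gives a
risk of at least $n^{-\alpha(1-\alpha)}$ up to logarithms. When $\alpha+\beta>1$, the rate
$n^{-\alpha\beta}$ stated there therefore requires a smaller level, such as $\lambda_n(\eta)$.
\end{remark}

\section{A benchmark for minimax optimality}\label{sec:strat}
To conclude that these rates are not minimax, it is enough to exhibit a faster estimator
that uses the same knowledge of $r$. Let $A_0=\{r\le1\}$ and $A_k=\{2^{k-1}<r\le2^k\}$ for
$k\ge1$. Fit one network on each stratum:
\[
\widetilde h=\sum_{k=0}^{\lceil\log_2\bn\rceil}\ind_{A_k}\,\hh_{\ind_{A_k},\lambda},
\qquad\lambda=\lambda_{\bn}(1).
\]

\begin{proposition}\label{prop:strat}
Under \textbf{(A1)}--\textbf{(A4)} and for $\nu>2$,
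$\ \E\|\widetilde h-h_0\|_{L_2(Q)}^2\lesssim\bn^{-(\alpha\wedge\beta)}(\log\bn)^{\nu+2}$.
\end{proposition}

Exponents of this form also arise for nearest neighbour estimators, with $s\le1$ and regular
designs \cite{Zam}. Since $\alpha\vee\beta<\alpha+\beta-\alpha\beta<1$, we always have
\begin{equation}\label{strict}
\alpha\beta\ <\ \frac{\alpha\beta}{\alpha+\beta-\alpha\beta}\ <\ \alpha\wedge\beta .
\end{equation}
If $\mu\ge1+2s/d$, then $\alpha\wedge\beta=\alpha$, so the rate without shift is attainable.
The estimators of Section~\ref{sec:main} still lose a power of $n$, however large $\mu$ is.

\section{Some applications and examples}\label{sec:ex}
\begin{enumerate}
\item \textbf{Noise laws.} Gaussian and Student noise satisfy \textbf{(I)}, after centering at
the $\tau$-quantile in the quantile case. If the noise is symmetric and
$|\xi_0|\le\tau-2F$, the Huber criterion coincides with least squares. The lower bounds thus
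apply to penalized least squares as well.
\item \textbf{Dependent observations.} The upper bounds hold for every process satisfying
\textbf{(A1)}. See \cite{HFSS} and \cite[Section~5]{KMO} for the values of $\varphi(n)$ under
various mixing conditions.
\item \textbf{Higher moments without shift.} Assume \textbf{(I)} and \textbf{(A4)}, and let
$2<\nu<3$. By \eqref{oracle2}, Theorem~\ref{thm:overfit} and Jensen's inequality, for each
fixed $k\ge2$,
\[
\sup_{h_0,P}\ \E\int|\hh_{1,\lambda_n(1)}-h_0|^k\,dP\approx n^{-\alpha}.
\]
The exponent does not improve as $k$ grows.
\end{enumerate}
Table~\ref{tab} lists the three exponents of \eqref{strict} in some cases.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}\hline
 & Unweighted (exact) & Best reweighted (exact) & Attainable\\\hline
General & $\alpha\beta$ & $\frac{\alpha\beta}{\alpha+\beta-\alpha\beta}$ & $\alpha\wedge\beta$\\\hline
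$\mu=2$ & $\frac{s}{2s+d}$ & $\frac{2s}{4s+d}$ & $\frac{2s}{2s+d}\wedge\frac12$\\\hline
$\mu=2$, $d=2s$ & $1/4$ & $1/3$ & $1/2$\\\hline
$\mu=3$, $d=s$ & $4/9$ & $1/2$ & $2/3$\\\hline
\end{tabular}
\caption{Exponents of $1/n$ in the squared $L_2(Q)$ risk.}\label{tab}
\end{table}

\section{Conclusion and outlook}\label{sec:concl}
The sparsity penalty controls how much a deep network overfits, but not where. Under a moment
condition on the density ratio, this makes the slow rate of the unweighted SPDNN estimator
exact. Importance weighting, with the matching increase of the penalty, recovers a
polynomial part of the loss but never all of it. Three questions are not settled here.
\begin{enumerate}
\item The overfitting bound requires $\lambda\le\eta(\log n)^\nu/n$ with $\nu<3$, because we
know the optimal network size only up to a relative error of order $\log\log n/\log n$. For
heavier penalties, such as $(\log n)^5/n$ without weights in \cite{OK}, we only have
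Proposition~\ref{prop:bias}.
\item The least favourable design depends on $n$, $L$ and $B$, and its density is very large
on tiny cubes. It satisfies \textbf{(A2)}, which like \cite{KMO} puts no bound on the
densities. The exact rates for bounded densities remain open.
\item We have treated the ReLU activation and a known ratio. Lower bounds for smooth
activations and for estimated weights need further arguments.
\end{enumerate}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:net}}
On $\mx$, the neurons of layer $l$ are bounded by $((N+1)B)^l$. Each layer is
$NB$-Lipschitz for the maximum norm. Changing the layers one at a time, we see that moving
every parameter by at most $u$, within $[-B,B]$, changes the network by at most
$u(L+1)(N+1)^{L+1}B^L$. Let $u_*$ be the value of $u$ for which this bound equals $\bn^{-2}$.
Since $B\ge\bn$, \textbf{(A4)} gives $\tau_n\le u_*$, which proves the first claim.

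Now pad every hidden layer to width $N$, replace $h$ by $h^\flat$, and round the remaining
parameters towards zero to multiples of $u_*$. No parameter moves by more than $u_*$, so the
function moves by at most $\bn^{-2}$. If $S(h)\le S$, the number of possible results is at most
\[
(L+1)\big\{(L+1)(N+1)^2(2B/u_*+1)\big\}^{S}\le\exp\{C_0(S+1)(\log\bn)^2\}.
\]
Keeping one network $h$ for each result gives the net. \qed

\subsection{Proof of Lemma \ref{lem:oracle}}
Put $g_h(x,y)=w(x)\{\ell(y-h(x))-\ell(y-h_0(x))\}$. Let $\mathcal E(h)$ be its expectation and
$\mathcal E_n(h)$ its empirical mean. By \textbf{(A3)} and the Lipschitz property of $\ell$,
\[
\mathcal E(h)\asymp\int w(h-h_0)^2dP,\qquad|g_h|\le2FC_\ell\eta,\qquad
\E g_h^2\le C_\ell^2\eta\,\mathcal E(h)/c_1 .
\]
Apply \textbf{(A1)} to $\mathcal E(h)-g_h$ with $\varepsilon=(\mathcal E(h)+t)/2$. This gives
$\mathbb P(\mathcal E(h)-2\mathcal E_n(h)\ge t)\le Ce^{-c\bn t/\eta}$ for $t>0$. Define
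\[
\Xi=\sup_{S\in\{0,1,\dots\}}\ \max_{h\in\mathcal G_S}
\big\{\mathcal E(h)-2\mathcal E_n(h)-\lambda(S+1)\big\}.
\]
Since $\bn\lambda/\eta\ge(\log\bn)^\nu$ with $\nu>2$, Lemma~\ref{lem:net} and a union bound give
$\mathbb P(\Xi>t)\le Ce^{-c\bn t/\eta}$. Hence $\E\,\Xi_+\lesssim\lambda$. Approximate $\hh$ by
an element of $\mathcal G_{S(\hh)}$, and use \eqref{pen} and then the definition of $\hh$. For
every $h\in\mh$ we get
\[
\mathcal E(\hh)+J_\lambda(\hh)\le2\{\mathcal E_n(\hh)+J_\lambda(\hh)\}+\Xi+C\lambda
\le2\{\mathcal E_n(h)+J_\lambda(h)\}+\Xi+C'\lambda .
\]
Taking expectations proves \eqref{oracle}.

For \eqref{oracle2} we may assume $\bar w>0$. Let
$\varepsilon=(\lambda\log\bn/\bar w)^{\alpha/2}$, so that the claimed bound is
$\bar w\varepsilon^2$. If $\varepsilon>1/2$, the trivial bound $4F^2\bar w$ suffices. Otherwise,
the network in \eqref{approx} belongs to $\mh$, because $\varepsilon\ge1/\bn$ and
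$\varepsilon^{-d/s}=o(\bn^{1-\alpha})$. Inserting it in \eqref{oracle} gives a bound of order
$\bar w\varepsilon^2+\lambda\varepsilon^{-d/s}\log\bn=2\bar w\varepsilon^2$. \qed

\subsection{Proof of Lemma \ref{lem:path}}
(i) The functional $V$ is a seminorm. It vanishes on constants and equals $2$ on the identity.
We claim that $V(\sigma\circ f)\le V(f)$. The function $\sigma\circ f$ is obtained by replacing
$f$ by zero on each maximal interval where $f\le0$. In the sequence $(0,s_0,\dots,s_k,0)$,
refined at the endpoints of such an interval, the entry just before the interval is at most
$0$ and the entry just after it is at least $0$. Passing from the first to the second through
$0$ is monotone, so the replacement cannot increase the variation. This proves the claim.

By induction, a neuron of layer $l$ reached by $k$ paths satisfies $V\le2B^lk$ as a function
of the last coordinate. Applying this to the output proves (i).

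(ii) Let $D$ be the depth. We have $D\ge1$ because $u>1$. Let $S_l$ be the number of non-zero
weights of $A_l$. Every hidden layer is adjacent to one odd-indexed map and one even-indexed
map. So a path is determined by its odd-indexed edges, and also by its even-indexed edges.
Hence
\[
u\le\prod_{l\text{ odd}}S_l\qquad\text{and}\qquad u\le\prod_{l\text{ even}}S_l .
\]
These products have $p'\le p$ and $q'\le q$ factors. The arithmetic-geometric mean inequality
gives $\sum_lS_l\ge p'u^{1/p'}+q'u^{1/q'}$. Finally, $k\mapsto ku^{1/k}$ decreases on
$[1,\log u]$, and $q\le p\le L\le\log u$. \qed

\subsection{A family of regression functions}\label{sec:family}
Both lower bounds use the following construction. For an integer $G\ge1$, let $m=G^d$ and let
$z_1,\dots,z_m$ be the points of the grid $\{\frac12+\frac k{4G}:1\le k\le G\}^d$. Fix a smooth
function $\phi:\R^d\to[0,1]$ equal to $1$ on $[-\frac1{32},\frac1{32}]^d$ and to $0$ outside
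$[-\frac1{16},\frac1{16}]^d$. For $y\in[0,1]^m$ define
\[
h_y(x)=\epsilon\sum_{j=1}^my_j\,\phi\big(G(x-z_j)\big),\qquad\epsilon=c_0G^{-s}.
\]
The bumps have supports separated by at least $1/(8G)$. Hence, for a small constant
$c_0\le1/2$, every $h_y$ belongs to $\mathcal C^s(\mx,\mk)$. It vanishes wherever the last
coordinate is at most $1/2$. Note that
\begin{equation}\label{eps}
\epsilon^2\asymp m^{-\alpha/(1-\alpha)} .
\end{equation}

\begin{lemma}\label{lem:labels}
Let $\bn=n$. Suppose that $\delta\epsilon\ge2n^{-2}$ and
$C_0(S+1)(\log n)^2<m\log\frac1{8e\delta}$. Then there is $y\in[0,1]^m$ such that
\[
\frac1m\sum_{j=1}^m|h(z_j)-\epsilon y_j|\ge3\delta\epsilon
\qquad\text{for all }h\in\mh\text{ with }S(h)\le S .
\]
\end{lemma}
\begin{proof}
An $\ell_1$-ball of radius $4\delta m$ in $\R^m$ has volume $(8\delta m)^m/m!\le(8e\delta)^m$. By
Lemma~\ref{lem:net}, the balls centered at $(h(z_j)/\epsilon)_j$, $h\in\mathcal G_S$, have total
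volume less than $1$. Choose $y\in[0,1]^m$ outside all of them. Passing from the net to the
whole class costs at most $2n^{-2}\le\delta\epsilon$.
\end{proof}

Our designs are built from finitely many points. To obtain Lebesgue densities, we replace each
point $x$ by the uniform law $\mathsf U_x$ on the \emph{cell} $x+[0,\varsigma]^d$. The networks
in $\mh$ have a common Lipschitz constant. We can thus take $\varsigma>0$ so small that the
cells are disjoint subsets of $\mx$, that $h_y$ is constant on each cell, and that every
$h\in\mh$ varies by at most $n^{-2}$ on each cell.

\subsection{Proof of Proposition \ref{prop:bias}}
Put $\lambda'=\lambda\wedge1$ and choose $G$ with $m\asymp(\lambda')^{\alpha-1}(\log n)^3$. By
\eqref{eps}, $\epsilon^2\asymp(\lambda')^\alpha(\log n)^{-6s/d}$. Take
$P=Q=m^{-1}\sum_j\mathsf U_{z_j}$, so that $w=1$ for all the rules considered.

Let $h_0=h_y$ and apply \eqref{oracle} with the zero network. By \eqref{pen},
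$\E S(\hh)\lesssim\epsilon^2/\lambda+1\lesssim(\lambda')^{\alpha-1}$. So there is a number
$S\asymp(\lambda')^{\alpha-1}$, not depending on $y$, such that $S(\hh)\le S$ with probability
at least $1/2$. Since $(S+1)(\log n)^2=o(m)$, we may choose $y$ by Lemma~\ref{lem:labels} with
$\delta=1/50$. With probability at least $1/2$,
\[
\|\hh-h_y\|_{L_2(Q)}\ge\|\hh-h_y\|_{L_1(Q)}\ge3\delta\epsilon-n^{-2}\ge2\delta\epsilon .
\]
The proposition follows. \qed

\subsection{Proof of Theorem \ref{thm:overfit}}

\subsubsection*{Step 1. Choice of the parameters}
With $p,q,\psi$ as in \eqref{psi}, set
\[
K=\frac{(n/\eta)^{1-\alpha}}{(\log n)^7},\qquad\delta=\frac1{\log n},\qquad\Pi_0=K^p,\qquad
S_0=\psi(\Pi_0)=pK+qK^{p/q}.
\]
Since $\eta\le\eta_n^*$, we have $\log K\asymp\log n\asymp L$. Hence $1+c\le K^{1/q}\le C$ and
$S_0\asymp LK$. Moreover $K=o(N)$ and $K=o(B)$. In Section~\ref{sec:family} we take $G=g^2$,
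where the integer $g$ is chosen so that
\[
m\asymp\frac{K(\log n)^3}{\sqrt{\log\log n}} .
\]
Then $g\le\sqrt m=o(K)$ and $m^{1/(1-\alpha)}\le(n/\eta)(\log n)^{-4}$. By \eqref{eps},
$\delta^2\epsilon^2\gtrsim m\eta(\log n)^2/n$. It follows that, for all
$\lambda\le\lambda_n(\eta)$,
\begin{equation}\label{worth}
\lambda LK=o(\delta^2\epsilon^2),\qquad n^{-2}=o(\delta\epsilon),\qquad\epsilon=o(1).
\end{equation}
By \textbf{(I)} we can fix $t_0\in(0,1/2]$ with $\mathbb P(\xi_0>t_0)>0$. Then
\begin{equation}\label{gain0}
\kappa_0:=\E\big[\{\ell(\xi_0)-\ell(\xi_0-t_0)\}_+\big]>0 .
\end{equation}

Next we choose widths for which Lemma~\ref{lem:path}(ii) is almost an equality. For
$0\le i\le q$, let $v_i=K^{i/q}$ if $L$ is even, and $v_i=\min(2^i,2^{q-i},L)$ if $L$ is odd. For
indices in $\{0,\dots,L+1\}$, put $\bar W_{2i}=v_i$, $\bar W_{2i+1}=K/v_i$ and
$W_l=\lceil\bar W_l\rceil$.

In both cases $\bar W_0=\bar W_{L+1}=1$, every $\bar W_l$ is at least $1$, and
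$\prod_l\bar W_l=K^p$. Summing geometric series gives $\sum_l\bar W_l\lesssim K$. For odd $l$ we
have $\bar W_{l-1}\bar W_l=K$. For $l=2i$ this product is $Kv_i/v_{i-1}$. It equals $K^{p/q}$,
except for $O(\log L)$ indices when $L$ is odd, and for those it lies in $[K/2,2K]$. Rounding
up adds $O(K)$ to the sum of all these products. Therefore
\begin{gather}
W_1\asymp W_3\asymp K,\qquad W_2\lesssim1,\qquad\sum_lW_l\lesssim K,\qquad
W_{l-1}W_l\asymp K,\label{W1}\\
\prod_{l=1}^LW_l\ge\Pi_0,\qquad\sum_{l=1}^{L+1}W_{l-1}W_l\le S_0+CK\log\log n.\label{W2}
\end{gather}
Finally, define
\[
\Gamma=\frac{B^{L+1}\Pi_0}{1024\,G},\qquad
T(t)=\dist\Big(\big(t-\tfrac12\big)_+,\tfrac1{4G}\Z\Big).
\]
In Steps 2 and 3, $t$ denotes the last coordinate of the input $x$. These two steps prove the
following lemma.

\begin{lemma}\label{lem:comp}
There are $M\asymp K(\log n)^3$ distinct points $x_1',\dots,x_M'\in[0,1/4]^d$ and a number
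$S_1=S_0+CK\log\log n$ with the following property. For every $b\in\{0,1\}^M$ there is
$f_b\in\mh$ with $\|\theta(f_b)\|_0\le S_1$ such that
\[
f_b(x)=\epsilon\wedge\Gamma T(t)\quad\text{if }t\in[\tfrac12,1],\qquad\qquad
|f_b(x_k')-t_0b_k|\le\epsilon\quad\text{for all }k .
\]
\end{lemma}

\subsubsection*{Step 2. The amplifier}
The main part of $f_b$, which we call the trunk, has $W_l$ neurons in layer $l$.

\emph{Layers 1 to 4 compute a multiple of $T$.} Let $\rho_0=1$ and $\rho_k=2(-1)^k$ for $k\ge1$.
Put
\[
T_1(t)=\sum_{k=0}^{4g-1}\rho_k\,\sigma\Big(t-\frac12-\frac k{8g}\Big),\qquad
T_2(u)=\sum_{k=0}^{4g-1}\rho_k\,\sigma\Big(u-\frac k{8G}\Big).
\]
Then $T_1(t)=\dist((t-\frac12)_+,\frac1{4g}\Z)$ on $[0,1]$, and $T_2(u)=\dist(u,\frac1{4G}\Z)$ on
$[0,\frac1{2g}]$. Since $\frac1{4g}\Z\subset\frac1{4G}\Z$, we have $T=T_2\circ T_1$ on $[0,1]$.

Let $k_1=\lfloor W_1/(4g)\rfloor$ and $k_3=\lfloor W_3/(4g)\rfloor$. Layer 1 contains $k_1$ copies
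of each neuron $\sigma(B(t-\frac12-\frac k{8g}))$. Each neuron of layer 2 receives them with
weights $B\rho_k/2$, and so equals $\gamma_2T_1(t)$ with $\gamma_2=B^2k_1/2$.

Layer 3 contains $k_3$ copies of each neuron $\sigma(BW_2\gamma_2(T_1(t)-\frac k{8G}))$, with
weight $B$ from every trunk neuron of layer 2. The offsets are too large to be biases, and we
supply them as follows. Add to layer 1 a group of $W_2k_1$ constant neurons of value $B$. Feed
them with weights $B$ into one extra neuron of layer 2, whose value is then $2W_2\gamma_2$.
Connect this neuron to layer 3 with weights $-Bk/(16G)$. This uses $O(K)$ parameters.

Each neuron of layer 4 receives layer 3 with weights $B\rho_k/2$. It equals $\gamma_4T(t)$, where
\[
\gamma_4=\frac{B^4k_1W_2k_3}4\ge\frac{B^4W_1W_2W_3}{256\,G}.
\]

\emph{Layers 5 to $L-1$ amplify.} Each of them is fully connected to the preceding trunk layer,
with no bias and with weights in $[B(1-1/L),B]$. These weights equal $B$ unless they are changed
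in Step 3. The sum $\Sigma$ of the trunk neurons of layer $L-1$ is then $\gamma T(t)$, for a
number $\gamma$ that depends on the weights. As $(1-1/L)^L\ge1/4$,
\[
\gamma\ge\frac{B^{L-1}W_1\cdots W_{L-1}}{1024\,G},\qquad\text{and hence}\qquad
\Gamma\le\gamma B^2W_L\quad\text{by \eqref{W2}.}
\]

\emph{Layer $L$ saturates.} Each of its $W_L$ neurons computes
$\sigma\big((\epsilon-\Gamma\Sigma/\gamma)/(BW_L)\big)$. By the last display, its weights are
bounded by $B$. The output of the trunk is $\epsilon$ minus $B$ times the sum of these neurons,
that is,
\begin{equation}\label{trunk}
\epsilon\wedge(\Gamma\Sigma/\gamma).
\end{equation}
This equals $\epsilon\wedge\Gamma T(t)$ when $\Sigma=\gamma T(t)$. It lies in $[0,\epsilon]$
whatever the values of the neurons in layer $L-1$.

\subsubsection*{Step 3. The memory}
Call the trunk neurons in the layers $l\in[L/4,L/2]$ the memory neurons. Let $\mathsf E$ be the
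set of edges joining two of them. By \eqref{W1}, $|\mathsf E|\asymp LK$. Put
\[
j_0=\lfloor\log_4\sqrt K\rfloor,\qquad I=j_0\lfloor L/8\rfloor\asymp(\log n)^2,\qquad
M=I\,|\mathsf E|\asymp K(\log n)^3 .
\]
Index the bits as $b_{e,i}$, with $e\in\mathsf E$ and $1\le i\le I$. Give the edge $e$ the weight
\[
\theta_e=B\Big(1-\frac{u_e}L\Big),\qquad u_e=\sum_{i=1}^Ib_{e,i}4^{-i}\in[0,\tfrac13].
\]
Storing the bits thus adds no parameter. Choose an integer $R\asymp K$ larger than $I$ and than
the number of memory neurons. Label these neurons by distinct integers in $\{1,\dots,R-1\}$. If
$e$ goes from neuron $a_1$ to neuron $a_2$, set
\[
x'_{e,i}=\frac{a_1+Ra_2+R^2i}{4R^3}\,e_d\in[0,\tfrac14]^d .
\]

We now add circuits that read $b_{e,i}$ at the input $x'_{e,i}$. Three elementary facts are used.
A continuous piecewise affine function with $k$ breakpoints can be computed in one hidden layer
with $O(k+1)$ parameters. A non-negative value can be stored in a neuron and carried forward at
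the cost of one parameter per layer. For integers $a$ and $k$,
\[
\ind_{\{a=k\}}=\sigma(a-k+1)-2\sigma(a-k)+\sigma(a-k-1).
\]

\emph{(a) The address.} Compute $a=4R^3\{\sigma(t)-2\sigma(t-\frac14)+\sigma(t-\frac12)\}$ and
$\chi=a\wedge1$. At $x'_{e,i}$ we have $a=a_1+Ra_2+R^2i$ and $\chi=1$. For $t\ge1/2$ we have
$a=\chi=0$. On $\{0,\dots,R^3-1\}$, the map $a\mapsto\lfloor a/R^2\rfloor$ agrees with a continuous
piecewise affine function with at most $2R$ breakpoints. The same holds for
$a\mapsto\lfloor a/R\rfloor$ on $\{0,\dots,R^2-1\}$. So $(a_1,a_2,i,\chi)$ is obtained in $O(1)$
layers with $O(K)$ parameters, and it equals $(0,0,0,0)$ when $t\ge1/2$.

These parameters are bounded by $B^4$. Divide the weights of each layer of this circuit by $B^4$,
and the biases of its $l$-th layer by $B^{4l}$. By positive homogeneity, the four outputs are
divided by $B^{O(1)}$. We restore them by $O(1)$ further layers of weight $B$, and then carry them
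forward.

\emph{(b) Reading one weight.} To the pre-activation of each memory neuron $k$, add
\[
\ind_{\{a_1=k\}}-B^2\big(\chi-\ind_{\{a_1=k\}}-\ind_{\{a_2=k\}}\big).
\]
For each $k$ this takes $O(1)$ parameters bounded by $B$, placed in the three preceding layers.
When $t\ge1/2$ all the added terms vanish, so the trunk works as in Step 2.

At $x'_{e,i}$ we have $T(t)=0$, so the trunk is zero from layer 4 until the layer of $a_1$. In
that layer, neuron $a_1$ equals $1$ and the others equal $0$. In the next layer, neuron $a_2$
equals $\theta_e$ and the others equal $0$. Each later memory neuron receives at most $B^2$ from
the trunk and $-B^2$ from the added term, so it equals $0$. The sum of all memory neurons is
therefore $1+\theta_e$. We accumulate this sum layer by layer with $O(K)$ parameters. One affine
map then gives $u_e=L-L\theta_e/B$.

\emph{(c) Extracting one digit.} Let $\Phi(u)=\dist(u,\Z)$. For integers $k$ we have
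$\Phi(k\Phi(u))=\Phi(ku)$. For $0\le j\le j_0$, the map $u\mapsto\Phi(4^ju)$ on $[0,\frac12]$ takes
two layers and $O(\sqrt K)$ parameters, each bounded by $2\sqrt K$. For each $i'\le I$, we obtain
$\Phi(4^{i'-1}u_e)$ by composing $\lfloor L/8\rfloor$ such maps. In parallel, these $I$ chains use
at most $L/4$ layers and $O(IL\sqrt K)=o(K)$ parameters.

The value $\Phi(4^{i'-1}u_e)$ lies in $[0,\frac1{12}]$ if $b_{e,i'}=0$, and in
$[\frac14,\frac13]$ if $b_{e,i'}=1$. Apply $u\mapsto1\wedge\sigma(6u-\frac12)$ to the output of
chain $i'$ and call the result $\widetilde b_{i'}$. It always lies in $[0,1]$, and at $x'_{e,i}$
it equals $b_{e,i'}$. Form
\[
1\wedge\sum_{i'=1}^I\sigma\big(\widetilde b_{i'}+\ind_{\{i=i'\}}-1\big).
\]
This quantity lies in $[0,1]$ for every input. It equals $b_{e,i}$ at $x'_{e,i}$ and $0$ when
$t\ge1/2$. It is available by layer $3L/4+O(1)$. Carry it to layer $L$, and add it with weight
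$t_0$ to the output \eqref{trunk}. This defines $f_b$.

On $\mx$ we have $0\le f_b\le\epsilon+t_0\le F$. The network has $L$ hidden layers and
$O(K)=o(N)$ neurons, and all its parameters are bounded by $B$. Hence $f_b\in\mh$. Apart from the
trunk edges, which are counted in \eqref{W2}, it has $O(K)$ non-zero parameters.
Lemma~\ref{lem:comp} is proved.

\subsubsection*{Step 4. The regression function and the design}
We have $(S_1+1)(\log n)^2\asymp M$, while $m\log\frac1{8e\delta}\asymp M\sqrt{\log\log n}$. So
Lemma~\ref{lem:labels} applies with $S=S_1$ and provides a vector $y$. Set
\[
h_0=h_y,\qquad x_j=z_j+\frac{\epsilon y_j}\Gamma\,e_d\quad(1\le j\le m).
\]
Since $\Gamma$ grows faster than any power of $n$, the function $h_0$ equals $\epsilon y_j$ near
$x_j$, and $T$ takes the value $\epsilon y_j/\Gamma$ at the last coordinate of $x_j$. Thus
\begin{equation}\label{fit}
f_b(x_j)=\epsilon y_j=h_0(x_j)\qquad\text{for all }j\text{ and all }b .
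\end{equation}
Let $\omega=M/n$, which tends to zero, and define
\[
P=\frac{1-\omega}m\sum_{j=1}^m\mathsf U_{x_j}+\frac1n\sum_{k=1}^M\mathsf U_{x_k'} .
\]
Let $A$ be the union of the cells of the points $x'_k$. Then $h_0=0$ on $A$, and $P(A)=\omega$ has
the order stated in the theorem.

\subsubsection*{Step 5. Fitting the signal requires almost $S_1$ parameters}
We claim that every $h\in\mh$ satisfies
\begin{equation}\label{dich}
S(h)\ge S_1-CK\log\log n\qquad\text{or}\qquad
\frac1m\sum_{j=1}^m\big(h(x_j)-\epsilon y_j\big)^2\ge4\delta^2\epsilon^2 .
\end{equation}
Let $u=\delta\Pi_0/4096$, which exceeds $e^L$. Since $p\ge q$ and $S_0/q\lesssim K$,
\[
\psi(u)\ge\Big(\frac\delta{4096}\Big)^{1/q}S_0\ge S_0-\frac{S_0}q\log\frac{4096}\delta
\ge S_1-CK\log\log n .
\]
So we may assume $S(h)<\psi(u)$. Then $S(h)\le S_1$, and Lemma~\ref{lem:path}(ii) gives
$\Pi(h^\flat)<u$.

Consider one of the $G^{d-1}$ grid lines parallel to $e_d$, and let $f$ be the restriction of
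$h^\flat$ to it. Let $t_1,\dots,t_G$ be the last coordinates of its grid points. The intervals
$(t_k,t_k+\frac1{4G})$ are disjoint and lie in $[0,1]$, where $|f|\le F+1$. So the mean slope of $f$
on each of them is at most $8(F+1)G$ in modulus. On each interval, $|f'|$ exceeds this bound by at
most the variation of $f'$ there. Hence
\[
\sum_{k=1}^G\ \sup_{(t_k,\,t_k+1/(4G))}|f'|\le V(f)+8(F+1)G^2 .
\]
Each displacement $x_j-z_j$ has length at most $\epsilon/\Gamma$. Sum over the lines, and use
Lemma~\ref{lem:path}(i) and $\|h-h^\flat\|_\infty\le n^{-2}$. This gives
\[
\frac1m\sum_j|h(x_j)-h(z_j)|
\le\frac\epsilon\Gamma\Big(\frac{2B^{L+1}u}G+8(F+1)G\Big)+\frac2{n^2}
=\frac{\delta\epsilon}2+o(\delta\epsilon)\le\delta\epsilon .
\]
By the choice of $y$, it follows that $m^{-1}\sum_j|h(x_j)-\epsilon y_j|\ge2\delta\epsilon$. The
Cauchy--Schwarz inequality gives the second alternative in \eqref{dich}.

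\subsubsection*{Step 6. Little can be gained from the noise outside $A$}
Let $\mathcal I_j$ be the set of indices $i\le n$ for which $X_i$ lies in the cell of $x_j$. Put
\[
H_j(u)=\sum_{i\in\mathcal I_j}\{\ell(\xi_i-u)-\ell(\xi_i)\},\qquad
H(h)=\sum_{j=1}^mH_j\big(h(x_j)-\epsilon y_j\big).
\]
Let $n_1=\E|\mathcal I_j|$, so that $n_1\ge n/(2m)\ge1$. By \textbf{(A3)},
$\E H_j(u)\ge c_1n_1u^2$ for $|u|\le2F$. Let $\ell'$ be the right derivative of $\ell$, and let
$\zeta_j(v)$ be the centered version of $\sum_{i\in\mathcal I_j}\ell'(\xi_i-v)$. Then
$H_j(u)-\E H_j(u)=-\int_0^u\zeta_j(v)\,dv$. Hence, for all $|u|\le2F$,
\[
H_j(u)\ge\frac{c_1}2n_1u^2-\Omega_j,\qquad
\Omega_j=\int_\R\big(|\zeta_j(v)|-c_1n_1|v|\big)_+dv .
\]
The variable $\zeta_j(v)$ is a sum of $n$ independent centered terms bounded by $2C_\ell$, with
total variance at most $C_\ell^2n_1$. So $\E\zeta_j(v)^4\lesssim n_1^2$, and
$\E(|\zeta_j(v)|-z)_+\lesssim\sqrt{n_1}\wedge(n_1^2/z^3)$ for $z>0$. The integral of this bound over
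$z>0$ is $O(n_1)$, whence $\E\Omega_j\le C$. With $\Omega=\sum_j\Omega_j\ge0$, we have shown that
\begin{equation}\label{noise}
H(h)\ge\frac{c_1n}{4m}\sum_{j=1}^m\big(h(x_j)-\epsilon y_j\big)^2-\Omega
\quad\text{for all }h\in\mh,\qquad\E\Omega\le Cm=o(M).
\end{equation}

\subsubsection*{Step 7. Comparison with $f_b$}
Combine \eqref{pen}, \eqref{dich} and \eqref{noise}. In the second alternative of \eqref{dich}, use
that $w_0c_1\delta^2\epsilon^2\ge\lambda S_1$ by \eqref{worth}. In both cases,
\begin{equation}\label{floor}
w_0H(h)+nJ_\lambda(h)\ge n\lambda(S_1-CK\log\log n)-\Omega\qquad\text{for all }h\in\mh .
\end{equation}
Let $\mathcal I_k'$ be the set of indices $i\le n$ for which $X_i$ lies in the cell of $x_k'$. The
gain of $h$ on $A$ is
\[
\Delta(h)=\sum_{k=1}^M\sum_{i\in\mathcal I_k'}\big\{\ell(\xi_i)-\ell\big(\xi_i-h(x_k')\big)\big\}.
\]
Networks vary by at most $n^{-2}$ on each cell, and $w_0\le1\le w_1$. So, up to a term that does not
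depend on $h$, the criterion \eqref{crit} multiplied by $n$ equals
\[
w_0H(h)-w_1\Delta(h)+nJ_\lambda(h)+O(w_1/n).
\]
For every $b$ we have $H(f_b)=0$ by \eqref{fit}, and $J_\lambda(f_b)\le\lambda S_1$. Compare the
criteria of $\hh=\hh_{w,\lambda}$ and $f_b$, and apply \eqref{floor} to $\hh$. The terms
$n\lambda S_1$ cancel. We obtain, simultaneously for all $b$,
\begin{equation}\label{compare}
\Delta(\hh)\ge\Delta(f_b)-C\,\frac{n\lambda}{w_1}\,K\log\log n-\Omega-C .
\end{equation}
Here $n\lambda/w_1\le(\log n)^\nu$ and $M\asymp K(\log n)^3$. As $\nu<3$, the three subtracted terms
have expectation $o(M)$.

Choose $b_k=1$ if $\sum_{i\in\mathcal I_k'}\{\ell(\xi_i)-\ell(\xi_i-t_0)\}>0$, and $b_k=0$ otherwise.
The size of $\mathcal I_k'$ is binomial with parameters $n$ and $1/n$. It has mean $1$, second moment
at most $2$, and equals $1$ with probability at least $1/e$. By Lemma~\ref{lem:comp} and
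\eqref{gain0},
\[
\E\Delta(f_b)\ge M(\kappa_0/e-C_\ell\epsilon).
\]
So \eqref{compare} gives $\E\Delta(\hh)\ge cM$. On the other hand, by the Lipschitz property and the
Cauchy--Schwarz inequality,
\[
\E\Delta(\hh)\le C_\ell\,\E\sum_k|\mathcal I_k'|\,|\hh(x_k')|
\le C_\ell\sqrt{2M}\,\Big(\E\sum_k\hh(x_k')^2\Big)^{1/2}.
\]
Hence $\E\sum_k\hh(x_k')^2\ge c'M$. Each cell of $A$ has mass $1/n$, and $\hh$ varies by at most
$n^{-2}$ on it. We conclude that $\E\int_A\hh^2dP\gtrsim M/n=P(A)$. \qed

\subsection{Proofs of Theorems \ref{thm:unw} and \ref{thm:rew} and of Corollary \ref{cor:best}}

\emph{Upper bounds.} Let $w=r\wedge\eta$, or let $w\equiv1$ and $\eta=1$. In both cases
$\int w\,dP\le1$, $r\le w$ on $\{r\le\eta\}$, and $w=\eta$ on $\{r>\eta\}$. Put
$\mathcal D=\int w(\hh-h_0)^2dP$. By H\"older's inequality and $|\hh-h_0|\le2F$,
\[
\|\hh-h_0\|_{L_2(Q)}^2\le\mathcal D+U^{1/\mu}\Big(\int_{\{r>\eta\}}|\hh-h_0|^{2/\beta}dP\Big)^\beta
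\lesssim\mathcal D+(\mathcal D/\eta)^\beta .
\]
By \eqref{oracle2}, $\E\mathcal D\lesssim(\eta/\bn)^\alpha(\log\bn)^{\nu+1}$. Jensen's inequality
gives both upper bounds.

\medskip
\emph{Lower bounds.} Let $1\le\eta\le\eta_n^*$, and take $h_0,P,A$ from Theorem~\ref{thm:overfit}.
With $\omega=P(A)$, define $Q$ by
\[
r=\omega^{-1/\mu}\ \text{ on }A,\qquad r=\frac{1-\omega^\beta}{1-\omega}\ \text{ on }A^c .
\]
Then $Q$ is a probability measure with $Q(A)=\omega^\beta$. On $A^c$ we have $1/2\le r\le1$, so
$\int r^\mu dP\le2$. The condition $\eta\le\eta_n^*$ gives
$\omega\le\eta^{\alpha-1}n^{-\alpha}\le\eta^{-\mu}$, so $r\ge\eta$ on $A$.
Theorem~\ref{thm:overfit} therefore applies to $w=r\wedge\bar\eta$ for every
$\bar\eta\in[\eta,\infty]$. When $\eta=1$ it also applies to $w\equiv1$. For these weights and all
$\lambda\le\lambda_n(\eta)$,
\begin{equation}\label{lower}
\mathcal R_n(w,\lambda)\ge\omega^{-1/\mu}\,\E\int_A(\hh-h_0)^2dP\ge c\,\omega^\beta
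\gtrsim\Big(\frac1{\eta^{1-\alpha}n^\alpha}\Big)^\beta(\log n)^{-4}.
\end{equation}
Taking $\eta=1$ completes the proof of Theorem~\ref{thm:unw}.

For $\eta\le\eta_n^*$, the second term of $\Psi_n(\eta)$ is the larger one, and \eqref{lower} matches
it. For $\eta_n^*<\eta\le n$, the first term is the larger one, and Proposition~\ref{prop:bias}
matches it. This completes the proof of Theorem~\ref{thm:rew}.

\medskip
\emph{The corollary.} Since $\mu-1=\beta/(1-\beta)$, we have
$\Psi_n(\eta_n^*)=2n^{-\alpha\beta/(\alpha+\beta-\alpha\beta)}$. The upper bound thus follows from
Theorem~\ref{thm:rew}. For the lower bound, take any admissible pair $(\eta,\lambda)$ and put
$\eta'=1\vee\{n\lambda/(\log n)^\nu\}$. Then $\eta'\le\eta$ and $\lambda\le\lambda_n(\eta')$. If
$\eta'\le\eta_n^*$, apply \eqref{lower} with $(\eta',\eta)$ in place of $(\eta,\bar\eta)$. If
$\eta'>\eta_n^*$, then $\lambda\ge\lambda_n(\eta_n^*)$ and Proposition~\ref{prop:bias} applies. In
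both cases the risk is at least $\Psi_n(\eta_n^*)(\log n)^{-C}$. \qed

\subsection{Proof of Proposition \ref{prop:strat}}
Put $\kappa=\alpha\wedge\beta$ and $\Lambda=\lambda\log\bn$. By Markov's inequality,
$P(A_k)\lesssim2^{-\mu k}$. By \eqref{oracle2} with $\eta=1$, together with the trivial bound,
\[
\E\int_{A_k}(\widetilde h-h_0)^2dP\lesssim P(A_k)\wedge\big(P(A_k)^{1-\alpha}\Lambda^\alpha\big)
\le P(A_k)^{1-\kappa}\Lambda^\kappa .
\]
We have $r\le2^k$ on $A_k$, and $\mu(1-\kappa)\ge1$. So each of the $O(\log\bn)$ strata contributes
$O(\Lambda^\kappa)$ to the $L_2(Q)$ risk. The remaining set contributes at most
$\mk^2Q(r>\bn)\le\mk^2U\bn^{1-\mu}\le\mk^2U\bn^{-\beta}$. Adding these terms proves the
proposition. \qed

\begin{thebibliography}{99}

\bibitem{ACK} P.~Amortila, T.~Cao and A.~Krishnamurthy. Mitigating covariate shift in
misspecified regression with applications to reinforcement learning. \emph{COLT}, 2024.

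\bibitem{BHLM} P.~L.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian. Nearly-tight VC-dimension
and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}
20, 2019.

\bibitem{FGZ} J.~Fan, Y.~Gu and W.-X.~Zhou. How do noise tails impact on deep ReLU networks?
\emph{Ann. Statist.} 52, 2024. Numbering as in arXiv:2203.10418.

\bibitem{Feng} X.~Feng, X.~He, Y.~Jiao, L.~Kang and C.~Wang. Deep nonparametric quantile
regression under covariate shift. \emph{J. Mach. Learn. Res.} 25(385), 2024.

\bibitem{HFSS} H.~Hang, Y.~Feng, I.~Steinwart and J.~A.~K.~Suykens. Learning theory estimates
with observations from general stationary stochastic processes. \emph{Neural Comput.} 28, 2016.

\bibitem{KMO} W.~Kengne and E.~Mossa Ockegna. Adaptive deep nonparametric regression from
dependent data under covariate shift. arXiv:2607.20309, 2026.

\bibitem{KFK} D.~Kurisu, R.~Fukami and Y.~Koike. Adaptive deep learning for nonlinear time
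series models. \emph{Bernoulli} 31, 2025.

\bibitem{MPW} C.~Ma, R.~Pathak and M.~J.~Wainwright. Optimally tackling covariate shift in
RKHS-based nonparametric regression. \emph{Ann. Statist.} 51, 2023.

\bibitem{NTS} B.~Neyshabur, R.~Tomioka and N.~Srebro. Norm-based capacity control in neural
networks. \emph{COLT}, 2015.

\bibitem{OK} I.~Ohn and Y.~Kim. Nonconvex sparse regularization for deep neural networks and
its optimality. \emph{Neural Comput.} 34, 2022.

\bibitem{Sav} G.~Savar\'e. On the regularity of the positive part of functions.
\emph{Nonlinear Anal.} 27, 1996.

\bibitem{SESS} P.~Savarese, I.~Evron, D.~Soudry and N.~Srebro. How do infinite width bounded
norm networks look in function space? \emph{COLT}, 2019.

\bibitem{SH} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU
activation function. \emph{Ann. Statist.} 48, 2020.

\bibitem{SZ} J.~Schmidt-Hieber and P.~Zamolodtchikov. Local convergence rates of the
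nonparametric least squares estimator with applications to transfer learning.
\emph{Bernoulli} 30, 2024.

\bibitem{Sup} \emph{Sup-norm convergence rates of nonparametric least squares estimators via
local perturbations}. arXiv:2612.09358, 2026.

\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.

\bibitem{WXX} Y.~Wang, X.~Xing and W.~Xu. Deep regression for repeated measurements under
covariate shift. arXiv:2605.24854, 2026.

\bibitem{XXKW} C.~Xu, H.~Xu, S.~Kumar and D.~Wang. Optimal neural estimation for
high-dimensional nonparametric regression under multisource covariate shift.
arXiv:2610.40331, 2026.

\bibitem{XYH} S.~Xu, Z.~Yu and J.~Huang. Estimating unbounded density ratios: applications in
error control under covariate shift. arXiv:2504.01031, 2025.

\bibitem{Zam} P.~Zamolodtchikov. A minimax theory of nonparametric regression under covariate
shift. arXiv:2603.05897, 2026.

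\end{thebibliography}
\end{document}
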